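# A CONVERSE TO WEBER'S SUBMODULARITY THEOREM FOR MULTIARMED BANDITS

Claude

*Autonomous unpublished manuscript*

Weber proved that the optimal value of a discounted multiarmed bandit problem is a submodular function of the set of available bandits. We determine which objectives have this property, among all weakly continuous functions of the law of the reward stream for which larger and earlier rewards are no worse. Rewards lie in $[0,1]$, and the bandits have finitely many states and random, observed initial states. Expected utility, additivity and recursive structure are not assumed. Suppose the value is always submodular, or merely that a worthless bandit never becomes useful when another is added. Then the objective must be a nondecreasing function of an expected discounted utility, whose discount factor may depend on the current reward. Thus, within this class, submodularity implies the Gittins index theorem. The existence of any optimal index rule forces the same form. For expected utility objectives it is enough to assume submodularity with fixed initial states, or diminishing returns to the number of independent copies of a bandit.

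*AMS subject classifications.* Primary 90C40, 60G40; secondary 91B16, 90B36.

*Key words and phrases.* Multiarmed bandit problem, Gittins index, submodularity, stochastic dominance, non-expected utility, discounting.

**1. Bandits as substitutes.** In a multiarmed bandit problem a gambler shares his time among independent projects. When he maximizes expected geometrically discounted reward, two structural facts are known. Gittins and Jones (1974) showed that an index rule is optimal. Weber (1992) showed that the projects are substitutes: if $V(I)$ is the optimal value when the set $I$ of bandits is available, then

$$V(I\cap J)+V(I\cup J)\le V(I)+V(J). \tag{1}$$

The first fact says how to run a portfolio of projects, and the second governs the choice of the portfolio.

Inequality (1) mentions neither indices nor discounting, and one might expect it to hold more widely than the index theorem. But it can fail. Let the objective be the sum of the first two rewards, and let bandits $A$, $B$ and $C$ pay $(1,0,\ldots)$, $(\frac12,\frac12,\ldots)$ and $(0,1,\ldots)$. Then $V(C)=V(B,C)=V(A,C)=1$, whereas $V(A,B,C)=\frac32$. Our purpose is to find exactly when such complementarities are absent.

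A *bandit* has finitely many states. Its initial state is drawn from a given distribution and is seen before play begins. When it is played, a reward in $[0,1]$ and a new state are drawn from a finitely supported joint distribution that depends on its current state. Otherwise it does not move. A *family* is a finite set of independent bandits, and a repeated letter denotes independent copies. The gambler plays one bandit at each epoch $t=1,2,\ldots$, using all past observations and randomizing if he wishes. He receives a *stream* $w=(w_1,w_2,\ldots)$ in the compact space $\Omega=[0,1]^{\mathbb N}$. Juxtaposition denotes concatenation, so $0^m1^\infty$ is $m$ zeros followed by ones.

An *improvement* of a finite word either raises one entry, or interchanges two adjacent entries so that the greater comes first. Write $w\preceq w'$ if, for every $n$, the first $n$ entries of $w$ can be turned into those of $w'$ by finitely many improvements.

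DEFINITION. A *criterion* is a nonconstant, weakly continuous real function $F$ of laws on $\Omega$ that is *monotone*: $F(\mu)\le F(\mu')$ whenever there are random streams $W\preceq W'$ with laws $\mu$ and $\mu'$.

For example, take any nonzero, nonincreasing, summable sequence $a_t\ge0$, such as a finite horizon or a mixture of geometric sequences. The expected utility of $\sum a_tw_t$, its conditional value at risk and its rank-dependent utility are all criteria, provided that the utility and weighting functions are continuous and increasing. So is the least of the expected rewards under several such sequences.

Let $V(I)$ be the supremum of $F$ over the laws that the gambler can obtain from the family $I$. We write $F(w)$ for $F(\delta_w)$ and put $V(\varnothing)=F(0^\infty)$.

DEFINITION. A criterion is *discounted* if

$$F(\mu)=h\Big(\int U\,d\mu\Big),\qquad U(w)=\sum_{t=1}^\infty u(w_t)\prod_{s<t}\beta(w_s), \tag{2}$$

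where $h,u,\beta$ are continuous on $[0,1]$, $h$ is nondecreasing, $0\le\beta<1$, $0\le u\le1-\beta$, $u(0)=0$ and $u(1)=1-\beta(1)$.

The side conditions ensure that $0=U(0^\infty)\le U\le U(1^\infty)=1$. The classical objective has $\beta$ constant, $u(x)=(1-\beta)x$ and $h(y)=y$.

Since $V$ is nondecreasing, (1) implies that a worthless bandit stays worthless:

$$V(B,C)=V(C)\quad\Longrightarrow\quad V(A,B,C)=V(A,C). \tag{S}$$

This condition is purely ordinal and involves only three bandits. We say that $F$ *admits an index rule* if there is a real function of a bandit and its current state such that, in every family, every policy that always plays a bandit with the greatest value of this function is optimal.

THEOREM 1. *Let $F$ be a criterion.*

(a) *Inequality (1) holds in every family if and only if $F$ is discounted and $s\mapsto h(1-e^{-s})$ is concave on $[0,\infty)$.*

(b) *Condition (S) holds for all $A,B,C$ if and only if $F$ is discounted and $h$ is strictly increasing on $\{y:h(y)<h(1)\}$.*

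(c) *$F$ admits an index rule if and only if $F$ is discounted. The Gittins index for $U$ then provides such a rule.*

So any criterion under which bandits are substitutes, even in the weak sense (S), is one for which the Gittins index policy is optimal. Both expected utility and stationarity are consequences of (S).

Sections 2–4 prove that $F$ must be discounted, and Section 5 completes the proof. Section 6 relates the theorem to earlier work. Sections 7 and 8 treat two special cases.

**2. Ventures.** Since we know so little about $F$, we can recognise an optimal policy only by stochastic dominance. We shall construct a set of bandits for which dominance is enough, and which is nevertheless open in a simplex of laws.

Note first that $w\preceq w'$ if $w\le w'$ coordinatewise. The same holds if $w$ arises from $w'$ by inserting zeros, finitely or infinitely many: in any initial segment we can move the inserted zeros to the end and then raise them. In particular $F(0^\infty)<F(1^\infty)$, because $F$ is not constant. By continuity we may fix $N_0$ with $F(0^{N_0}1^\infty)<F(1^\infty)$.

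Let $X$ be a finite set with $\{0,1\}\subset X\subset[0,1]$, let $N\ge N_0$ and let $0<\eta<|X|^{-N}$. Identify a word $w\in X^N$ with the stream $w1^\infty$. Let $\Delta=\Delta(X,N)$ be the simplex of laws on these streams, and let $\Delta_\eta$ consist of the laws that give every word mass at least $\eta$. A law $p\in\Delta$ will also denote the bandit that pays a stream with law $p$ and whose state records only the first $N$ rewards, as they are paid.

Choose $0<\varepsilon_1<\cdots<\varepsilon_N<\eta/N$. Let $p^0\in\Delta$ have independent coordinates, of which the $t$th is $0$ with probability $1-\varepsilon_t$ and is otherwise uniform on $X\setminus\{0\}$. Conditional laws depend continuously on $p$ near $p^0$. Hence there is an open ball $O$ in $\Delta$, centred at $p^0$, with two properties.

(O1) Every $p\in O$ has full support and satisfies $p(0^N)>1-\eta$.

(O2) If $p,p'\in O$ and $s<t$, then the $s$th reward of $p$, given any past, is stochastically no greater than the $t$th reward of $p'$, given any past.

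We call the members of $O$ *ventures*. A venture pays little at first, improves at every play and eventually pays 1 forever. The first lemma says that it is never useful to start a second one.

LEMMA 1. *Let some ventures be added to an arbitrary, possibly empty, family. Given any policy, there is another that plays none of the added ventures except the one that the given policy starts first, and that under a suitable coupling obtains at least as great a reward at every epoch.*

PROOF. Let $p$ be the venture started first. The gambler follows the given policy until it calls for a second venture. From then on he runs that policy in an imaginary game. He copies its plays of the other bandits, and whenever it calls for a venture he plays $p$.

Suppose this is the $t$th play of a venture. In the real game it is the $t$th play of $p$. In the imaginary game the $t$ plays are spread over at least two ventures, so it is at most the $(t-1)$th play of the venture concerned. By (O2) he can use the real reward and a private randomization to generate an imaginary reward that has the correct conditional law and is no greater. □

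LEMMA 2. *If $\nu\in\Delta_\eta$ and $p\in O$, then the stream $W$ obtained by any policy for the family $\{\nu,p\}$ can be coupled with a stream $W'$ of law $\nu$ so that $W\preceq W'$.*

PROOF. We may assume that a bandit that has been played $N$ times is played forever, since this only raises rewards. Then $W$ lies in the finite set $X^{2N}1^\infty$. By the finite case of Strassen's (1965) theorem, the coupling exists if $P(W\in H)\le\nu(H)$ for every subset $H$ of this set that is closed upward under $\preceq$.

Draw the rewards of both bandits in advance, and compare $W$ with the stream of the bandit $\nu$. They coincide if $p$ is never played. Otherwise condition on the history up to the first play of $p$. At that time $\nu$ has paid a word $y$ of length $N-k$, with $k\ge1$. Let $z\in X^k$ be its next $k$ rewards. Each value of $z$ has conditional probability at least $\eta$. Put

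$$H'=\{z\in X^k:yz1^\infty\in H\},\qquad \tau z=(0,z_1,\ldots,z_{k-1}).$$

We must show that $P(W\in H)\le P(z\in H')$, both probabilities being conditional. This is trivial if $H'=X^k$. If $H'$ is empty then $y1^\infty\notin H$, and so $W\notin H$.

In the remaining case $1^k\in H'$ and $0^k\notin H'$. Since $\tau^k1^k=0^k$, some $z^*\in H'$ has $\tau z^*\notin H'$. Also $\tau z\in H'$ implies $z\in H'$. Therefore

$$P(\tau z\in H')\le P(z\in H')-\eta.$$

Suppose the first $N$ rewards of $p$ are all zero. Then the $k$ entries of $W$ that follow $y$ consist of a zero, and then an interleaving of zeros with an initial part of $z$. Hence $W\preceq y(\tau z)1^\infty$. By (O1), $P(W\in H)\le P(\tau z\in H')+\eta\le P(z\in H')$. □

The hypotheses of Theorem 1 enter only through the next lemma.

LEMMA 3. *Suppose $F$ satisfies (S) or admits an index rule. Then every nondegenerate closed segment in $O$ contains distinct points $p,p'$ such that*

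$$V(A,p,p')=V(A,p)\quad\text{for every bandit }A. \tag{3}$$

PROOF. Under (S), let $p$ maximize $F$ on the segment and let $p'$ be any other point of it. By Lemma 1, $V(p,p')$ is the maximum of $F$ over mixtures of $p$ and $p'$. These lie in the segment, so $V(p,p')=F(p)=V(p)$. Now (S) gives (3).

Under an index rule, label the endpoints so that the initial index of $p$ is at least that of $p'$. In the family $\{A,p,p'\}$, the index policy that breaks ties against $p'$ is optimal and never starts $p'$ before $p$. By Lemma 1, some optimal policy never plays $p'$. □

**3. Necessity of expected utility.** We write $U(\mu)$ for $\int U\,d\mu$.

PROPOSITION 1. *Suppose $F$ satisfies (S) or admits an index rule. Then $F(\mu)=h(U(\mu))$, where $h$ is continuous and nondecreasing, and $U$ is continuous on $\Omega$ and nondecreasing for $\preceq$, with $U(0^\infty)=0$ and $U(1^\infty)=1$.*

PROOF. Fix $X$ and $N$. Let $T$ be the space of signed measures on $X^N$ of total mass zero, and put

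$$D=\{d\in T:F(\mu+td)\le F(\mu)\text{ whenever }t\ge0\text{ and }\mu,\ \mu+td\in\Delta\}.$$

By continuity, it is enough to check this inequality when both laws are interior to $\Delta$.

*Step 1. Every $d\in T$ lies in $D$ or in $-D$.* Let $d\ne0$ and let $\eta$ be small. Lemma 3 provides ventures $p,p'$ that satisfy (3), with $p'-p$ a nonzero multiple of $d$. Given $\mu\in\Delta_{2\eta}$, write

$$\mu=(1-\eta)\nu+\eta p,$$

and note that $\nu\in\Delta_\eta$. Let $A$ be the bandit whose initial state makes it $\nu$ with probability $1-\eta$ and a copy of $p$ with probability $\eta$. Applying Lemma 2 in the first case and Lemma 1 in the second, we find that $V(A,p)=F(\mu)$.

If $p'$ is also available, the gambler can use it in the second case with any probability $\lambda$. So (3) gives

$$F\big(\mu+\lambda\eta(p'-p)\big)\le F(\mu),\qquad \mu\in\Delta_{2\eta},\quad 0\le\lambda\le1. \tag{4}$$

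Repeated use of (4) shows that $F$ is nonincreasing along every segment of $\Delta_{2\eta}$ in the direction $p'-p$. Now let $\eta\to0$ through a sequence on which the multiple of $d$ keeps the same sign. This proves the claim.

*Step 2. $D$ is a half-space.* The set $D$ is a cone, and it is closed because $F$ is continuous. It is also closed under addition. Indeed, if $d,e\in D$ and $\mu$, $\mu+t(d+e)$ are interior laws, then they can be joined within $\Delta$ by short steps taken alternately in the directions $d$ and $e$.

Since $F$ is not constant on $\Delta$, we have $D\ne T$. Hence $D\subset\{U\le0\}$ for some nonzero linear functional $U$ on $T$. If $U(d)<0$ then $-d\notin D$, so $d\in D$ by Step 1. Taking the closure gives $D=\{U\le0\}$.

Represent $U$ as integration of a function on $X^N$. Then $U(\mu)\le U(\mu')$ implies $F(\mu)\le F(\mu')$. So $F=h(U)$ on $\Delta$, with $h$ nondecreasing and continuous. Any other representation of this kind gives a half-space contained in $D$, and therefore equal to it. Thus $U$ is unique up to a positive affine transformation. If $w\preceq w'$, monotonicity of $F$ gives $\delta_w-\delta_{w'}\in D$, and so $U(w)\le U(w')$.

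*Step 3. Extension to $\Omega$.* On each simplex normalize $U(1^\infty)=1$ and $U(0^{N_0}1^\infty)=0$. Any two simplices lie in a third, so by uniqueness the representations agree. We obtain a function $U\le1$ on the set $\Omega_1$ of streams that are eventually 1. We also obtain a continuous nondecreasing function $h$ on the interval $K$ spanned by the values of $U$, with $h(0)<h(1)$. They represent $F$ on all finitely supported laws on $\Omega_1$.

The function $U$ is bounded. For if $U(w^n)\to-\infty$, put $q_n=1/(1-U(w^n))$. The laws $q_n\delta_{w^n}+(1-q_n)\delta_{1^\infty}$ all have criterion value $h(0)$, yet they converge to $\delta_{1^\infty}$, which has value $h(1)$.

It is also uniformly continuous. Otherwise there are two sequences in $\Omega_1$ with a common limit in $\Omega$, along which $U$ tends to limits $a<b$. Mix each sequence with a fixed finitely supported law on $\Omega_1$ whose mean utility $y$ is interior to $K$. Continuity of $F$ gives

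$$h\big(qa+(1-q)y\big)=h\big(qb+(1-q)y\big),\qquad 0<q<1.$$

For suitable $y$ and small $q$, any given interior point of $K$ lies strictly between these two arguments. So $h$ is locally constant on the interior of $K$, and hence constant, which is false.

Thus $U$ extends continuously to $\Omega$, and truncation shows that it remains nondecreasing for $\preceq$. The bounded monotone function $h$ extends continuously to the closure of $K$. Finitely supported laws on $\Omega_1$ are weakly dense, so $F=h(U)$ everywhere. An affine rescaling completes the proof. □

**4. Necessity of discounting.** Let $U$ and $h$ be as in Proposition 1, and let $v(I)$ be the supremum of $EU$ over policies for $I$. Then $V=h(v)$. We isolate the property of $U$ that we need, since it will be used again in Section 7.

(R) *For every $X$ and $N\ge N_0$ there is a set $O$ of ventures for which the following holds. If $A$ is a bandit and $p\mapsto v(A,p)$ is affine on a nonempty open set $O'\subset O$, then $v(A,p)=a+bU(p)$ on $O'$ for some constants $a$ and $b$.*

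LEMMA 4. *If $F$ satisfies (S) or admits an index rule, then (R) holds.*

PROOF. Choose $\eta$ so small that $h$ is not constant on the interior $K'$ of the interval $U(\Delta_\eta)$. Let the ventures $p,p'$ satisfy (3). We first show that (3) also holds with $v$ in place of $V$, even though $h$ may have flat parts.

Suppose $\delta=v(A,p,p')-v(A,p)>0$. Let $A'$ be $A$ with probability $q$ and a bandit $\nu\in\Delta_\eta$ with probability $1-q$. By Lemma 2,

$$y:=v(A',p)=(1-q)U(\nu)+q\,v(A,p),\qquad v(A',p,p')\ge y+q\delta.$$

Applying (3) to $A'$ shows that $h$ is constant on $[y,y+q\delta]$. By taking $q$ small and choosing $\nu$, we can centre this interval at any given point of $K'$. So $h$ is constant on $K'$, a contradiction.

It follows that $v(A,p)\ge v(A,p')$ for every $A$. Taking $A$ to be a copy of $p$ and using Lemma 1, we also get $U(p)=v(p,p,p')\ge U(p')$.

Now suppose $v(A,\cdot)$ is affine on $O'$, with linear part $M$. By Lemma 3 there is a pair satisfying (3) on a segment of $O'$ in each direction $d$. Hence $M(d)U(d)\ge0$ for all $d\in T$. Since $U$ is not zero on $T$, $M$ is a multiple of $U$. □

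PROPOSITION 2. *If $U$ has the properties in Proposition 1 and satisfies (R), then it has the form in (2).*

PROOF. Fix $X$, $N$ and $O$ as in (R). For a distribution $\alpha$ on $X$, let $A_\alpha$ be the bandit that pays one reward $x$ with law $\alpha$ and then pays zeros. Consider the family $\{A_\alpha,p\}$ with $p\in O$.

A *rule* $\sigma$ is a stopping time $k(w)\in\{0,\ldots,N\}$ for the word $w\in X^N$. If $k(w)<N$, let $\sigma(x,w)$ be the stream obtained from $w1^\infty$ by inserting $x$ after the first $k(w)$ entries. If $k(w)=N$, let $\sigma(x,w)=w1^\infty$. Let $\sigma_0$ be the rule $k\equiv0$, so that $\sigma_0(x,w)=xw$.

Every rule can be implemented. Conversely, under any policy the number of plays of $p$ before the first play of $A_\alpha$, truncated at $N$, is a randomized stopping time. Since inserting zeros never helps, the policy does no better than the corresponding mixture of rules. Thus

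$$v(A_\alpha,p)=\max_\sigma\sum_{x,w}\alpha(x)\,p(w)\,U(\sigma(x,w)), \tag{5}$$

where the maximum is over finitely many rules.

First take $\alpha=\delta_1$. We have $\sigma(1,w)\preceq1w$, so $\sigma_0$ attains (5) for every $p$. Affine functions that agree on an open subset of $\Delta$ agree at its vertices. So (R), together with $U(1^\infty)=1$, gives a constant $b$ with

$$1-U(1w)=b\,\big(1-U(w)\big) \tag{6}$$

for all $w\in X^N$. The word $0^{N_0}1^{N-N_0}$ determines $b$, which is therefore independent of $X$ and $N$. By continuity (6) holds throughout $\Omega$. Then $b^n=1-U(1^n0^\infty)\to0$, so $b\ne1$.

Next let $\alpha$ vary. A rule that is not optimal at $(\delta_1,p^0)$ is not optimal nearby. Hence a neighbourhood of this point is covered by the finitely many closed sets on which the remaining rules are optimal. One of these sets has interior points. So some rule $\sigma$ is optimal both at $(\delta_1,p^0)$ and on a product $Q\times O'$ of nonempty open sets.

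Apply (R) for each $\alpha\in Q$. Since $Q$ spans $\mathbb R^X$, there are numbers $a(x)$ and $b(x)$ with

$$U(\sigma(x,w))=a(x)+b(x)U(w),\qquad x\in X,\quad w\in X^N. \tag{7}$$

Also, $p^0$ has full support, so optimality at $(\delta_1,p^0)$ forces $U(\sigma(1,w))=U(1w)$ for every $w$.

We claim that $\sigma=\sigma_0$. Let $m\le N_0$ be the least integer with $U(0^m1^\infty)<1$, and let $w=0^m1^{N-m}$. If $k(w)\ge m$, then $\sigma(1,w)=w1^\infty$. This gives $U(1w)=U(w)<1$, contradicting (6). So $k(w)\le m-1$.

Suppose $m\ge2$, and let $w'=0^{m-1}1^{N-m+1}$. Since $k$ is a stopping time, $k(w')=k(w)$, and so $\sigma(0,w')=0^m1^\infty$. By the minimality of $m$, $U(w')=1=U(1^\infty)$. Hence (7) gives

$$U(0^m1^\infty)=U(\sigma(0,w'))=U(\sigma(0,1^N))\ge U(01^\infty)=1,$$

a contradiction. So $m=1$ and $k(w)=0$. A stopping time that vanishes on one word vanishes on all, and the claim follows.

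Now (7) says that $U(xw)$ is an affine function of $U(w)$. Its coefficients are determined by the streams $1^\infty$ and $0^{N_0}1^\infty$, so they do not depend on $X$ or $N$. By continuity, for all $x\in[0,1]$ and $w\in\Omega$,

$$U(xw)=u(x)+\beta(x)U(w),$$

where $u(x)=U(x0^\infty)$ and $\beta(x)=U(x1^\infty)-U(x0^\infty)$. These functions are continuous and nonnegative, with $u+\beta\le1$, $u(0)=0$ and $u(1)+\beta(1)=1$. Finally, $\beta(x)^n=U(x^n1^\infty)-U(x^n0^\infty)\to0$. So $\beta<1$ on the compact set $[0,1]$, and iterating the recursion gives the series in (2). □

**5. A formula for the value.** It remains to analyse discounted criteria. The argument for the index rule is essentially Whittle's (1980). We include it because $\beta$ depends on the reward and may vanish.

Consider one bandit in state $s$, and let $(R,s')$ be its next reward and state. Suppose the gambler may retire at any time and take a continuation utility $M\in[0,1]$. His optimal expected utility satisfies

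$$\Phi(s,M)=\max\{M,\Psi(s,M)\},\qquad \Psi(s,M)=E\big[u(R)+\beta(R)\Phi(s',M)\big].$$

As a function of $M$, $\Phi$ is a supremum of affine functions with slopes in $[0,1]$, and $\Phi(s,1)=1$. Its right derivative is therefore the distribution function of a random variable $Y(s)\in[0,1]$, and $\Phi(s,M)=E\max\{Y(s),M\}$.

The Gittins index $G(s)=\min\{M:\Phi(s,M)=M\}$ is the top of the support of $Y(s)$. We have $\Psi\le\Phi$, with equality when $M\le G(s)$. (At $M=G(s)$ use continuity, or $\Psi\ge0$ if $G(s)=0$.)

For a family in states $s_1,\ldots,s_n$, take the variables $Y_j(s_j)$ independent. Put $\hat v=E\max_jY_j(s_j)$ and $M_j=\max_{i\ne j}Y_i(s_i)$, an empty maximum being 0. Playing bandit $j$ once and then receiving $\hat v$ is worth

$$E\,\Psi_j(s_j,M_j)\le E\,\Phi_j(s_j,M_j)=\hat v.$$

There is equality if $j$ has the greatest index, because then $M_j\le G_j(s_j)$. So $\hat v$ solves the optimality equation, which is a contraction, and every Gittins index policy is optimal.

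Now average over the independent initial states. If $\varphi_j$ is the resulting distribution function of $Y_j$, then

$$1-v(I)=\int_0^1\prod_{j\in I}\varphi_j(M)\,dM. \tag{8}$$

The products of the $\varphi_j$ over $I\setminus J$ and over $J\setminus I$ are nondecreasing in $M$. Chebyshev's integral inequality, for the measure $\prod_{j\in I\cap J}\varphi_j(M)\,dM$, therefore gives a multiplicative form of (1):

$$\big(1-v(I)\big)\big(1-v(J)\big)\le\big(1-v(I\cap J)\big)\big(1-v(I\cup J)\big). \tag{9}$$

PROOF OF THEOREM 1. Inequality (1) implies (S). By Propositions 1 and 2 and Lemma 4, each of the three properties implies that $F$ is discounted. Suppose now that it is. A policy that maximizes $EU$ maximizes $F$, and this proves (c).

Put $g(s)=h(1-e^{-s})$. Let $B_s$ be the bandit that pays $0^\infty$ with probability $e^{-s}$ and $1^\infty$ otherwise, according to its initial state. Then

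$$V(B_{s_1},\ldots,B_{s_n})=g(s_1+\cdots+s_n).$$

For (a), inequality (1) gives $g(s)+g(s+2\delta)\le2g(s+\delta)$, so the continuous function $g$ is concave. Conversely, suppose $g$ is concave. If $v(I)=1$ or $v(J)=1$, then (1) follows from the monotonicity of $V$. Otherwise (9) says that $-\log(1-v)$ is finite on the four sets in (1) and satisfies that inequality. Since $-\log(1-v)$ is a nondecreasing set function, the inequality is preserved on applying the nondecreasing concave function $g$.

For (b), suppose (S) holds and $g(s+\delta)=g(s)$ for some $\delta>0$. Taking $A=B_r$, $B=B_\delta$ and $C=B_s$ gives $g(s+r+\delta)=g(s+r)$ for all $r\ge0$. Hence $g(s)=h(1)$, as required.

Conversely, let $h$ be as stated in (b) and suppose $V(B,C)=V(C)$. If this value is $h(1)$, then (S) is immediate. Otherwise $v(B,C)=v(C)$. The function $v$ is submodular, by the argument for (a) with $h(y)=y$. So $v(A,B,C)=v(A,C)$. □

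**6. Connection to earlier work.** The closest earlier results are converses to the index theorem within particular classes of objectives. Berry and Fristedt (1985, Chapter 6) show that, among regular discount sequences, an index theorem requires geometric discounting. They use Bayesian sampling processes, which are more special than the Markov bandits considered here. Rothkopf and Smith (1984) identify the delay costs for which deterministic jobs can be sequenced by an index. Banks and Sundaram (1994) rule out indices when there are switching costs. Olszewski and Weber (2015) characterize the symmetric utilities of prizes for which a generalized Pandora's rule is optimal. All of these begin from an index rule, and all assume either expected utility or the absence of risk.

We know of no earlier converse to (1). Tsitsiklis (1986) deduced the index theorem from a special case of (1), but with expected discounted reward given as the objective.

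Condition (S) is the axiom that Kreps (1979) imposed on preferences over menus. There it says nothing about attitudes to risk or time. It is stronger here because bandits can be randomly available and can be played one after another. The utility in (2) is associated with Uzawa (1968), and Epstein (1983) axiomatized it assuming expected utility and stationarity. Chen and Urgun (2026) give behavioural foundations for bandit models, in which the expected utility case is obtained by imposing independence.

The optimality of an index rule under (2) is not new. A reward-dependent discount factor can be read as a random duration or as a chance of termination; see Gittins, Glazebrook and Weber (2011) and Denardo, Park and Rothblum (2007). Formula (8) is Whittle's.

**7. The expected utility scenario.** When $F$ is linear, less is needed. Weber took the initial states to be fixed, and he observed that (1) makes the value concave in the number of identical bandits. Both statements have converses. Let $V_n$ be the value of $n$ independent copies of a bandit, whose initial states are thus independent and identically distributed.

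THEOREM 2. *Let the criterion be $F(\mu)=\int f\,d\mu$. The following are equivalent.*

(a) *Inequality (1) holds in every family with nonrandom initial states.*

(b) *$V_2+V_4\le2V_3$ for every bandit, random initial states being allowed.*

(c) *$f$ is a positive affine transformation of a utility $U$ of the form (2).*

PROOF. Theorem 1 shows that (c) implies (a). For linear $F$, the value with random initial states is an average of values with fixed initial states. So (a) implies (1) in every family, and taking $I=\{1,2,3\}$ and $J=\{2,3,4\}$ gives (b).

Assume (b), and normalize $f$ to a function $U$ with $U(0^\infty)=0$ and $U(1^\infty)=1$. By Proposition 2 it suffices to prove (R). For this it is enough to show that ventures $p,p'$ with $U(p)=U(p')$ have $v(A,p)=v(A,p')$ for every $A$.

Write $a=v(A,p)$, $a'=v(A,p')$ and $c=v(A,p,p')$. Consider the bandit that is $A$ with probability $\varepsilon$, $p'$ with probability $(1-\varepsilon)\theta$ and $p$ otherwise. By Lemma 1, further copies of a venture that is already present add nothing, and a family consisting only of copies of $p$ and $p'$ is worth $U(p)$. So for $n\ge2$,

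$$V_n=U(p)+n\varepsilon\big[c-U(p)-(1-\theta)^{n-1}(c-a)-\theta^{n-1}(c-a')\big]+O(\varepsilon^2).$$

Consequently

$$V_2+V_4-2V_3=2\varepsilon\,\theta(1-\theta)(2\theta-1)(a-a')+O(\varepsilon^2).$$

Taking $\theta=\frac14$ and $\theta=\frac34$ and letting $\varepsilon\to0$, we find that $a=a'$. □

**8. The risk-sensitive scenario.** Many criteria evaluate the distribution of a weighted total reward. For these, Theorem 1 leaves only the classical problem.

THEOREM 3. *Let $a_1\ge a_2\ge\cdots\ge0$ have sum 1, with $a_2>0$, and put $Z(w)=\sum a_tw_t$. Suppose the criterion $F$ depends only on the law of $Z$, and that $F(x^\infty)$ is strictly increasing in $x$. If $F$ satisfies (S) or admits an index rule, then $a_t$ is geometric and $F$ is a function of $EZ$.*

PROOF. By Theorem 1, $F$ is discounted. The function $\psi(x)=U(x^\infty)$ runs continuously from 0 to 1, and $h\circ\psi$ is strictly increasing. So $\psi$ and $h$ are both strictly increasing, and $U=\psi(Z)$.

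The identity $U(0w)=\beta(0)U(w)$ shows that the linear form $Z(0w)$ is a function of the linear form $Z(w)$, and hence a multiple of it. Thus $a_{t+1}=\theta a_t$ with $0<\theta<1$. It follows that $\psi(\theta z)=\beta(0)\psi(z)$, with $0<\beta(0)<1$.

The recursion for $U$ now reads

$$\psi(y+z)=\psi(y)+c(y)\psi(z),\qquad 0\le y\le1-\theta,\quad 0\le z\le\theta,$$

for some function $c$. Symmetry in small $y$ and $z$ gives $c=1+\kappa\psi$ near 0, for a constant $\kappa$. Replacing $y,z$ by $\theta y,\theta z$ gives $\kappa\beta(0)=\kappa$, so $\kappa=0$. Hence $\psi$ is additive, and so linear, near 0. The scaling relation extends linearity to $[0,1]$, and $U=Z$. □

In particular, under any such weights, both (S) and the index theorem fail for conditional value at risk at a nontrivial level. They also fail for every continuous, strictly increasing, nonlinear utility of $Z$.

**9. Conclusion.** Among continuous monotone criteria, bandits are substitutes only when the Gittins index theorem holds, and that happens only for transforms of expected discounted utility. We end with the limits of this statement. In two examples, $Z$ denotes the normalized total reward with discount factor $\frac12$, and $v$ its optimal expectation.

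Continuity cannot be dropped. Add the expected upper long-run average reward to $EZ$. The gambler can follow the index policy for as long as he likes, and then find and keep the bandit with the best long-run average. So the value is $v$ plus the expected greatest of the bandits' long-run averages. This is submodular, although the objective is not of the form (2).

Deterministic bandits would not be enough, even for expected utility. Let

$$f(w)=Z(w)+\sup_{n\ge0}Z\big(w_1\cdots w_n(\tfrac12)^\infty\big).$$

In a deterministic family one index schedule maximizes both terms. The value is then $v(I)+v(I\cup\{B\})$, where $B$ always pays $\frac12$, and this is submodular. But for $w=0^\infty,(\frac12)^\infty,1^\infty$ we have $f(w)=\frac12,1,2$ and $f(0w)=\frac12,\frac34,1$. So $f(0w)$ is not an affine function of $f(w)$.

For nonlinear criteria our proof uses random initial states, and we make no claim when they are excluded. Nor do we treat preferences that depend on when information arrives as well as on the law of the rewards.

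## REFERENCES

BANKS, J. S. and SUNDARAM, R. K. (1994). Switching costs and the Gittins index. *Econometrica* **62** 687–694.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments*. Chapman and Hall, London.

CHEN, J. Y. and URGUN, C. (2026). Schedules and prioritization: A behavioral foundation for multi-armed bandits and stopping problems. arXiv:2606.12044.

DENARDO, E. V., PARK, H. and ROTHBLUM, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Math. Oper. Res.* **32** 374–394.

EPSTEIN, L. G. (1983). Stationary cardinal utility and optimal growth under uncertainty. *J. Econom. Theory* **31** 133–152.

GITTINS, J. C., GLAZEBROOK, K. D. and WEBER, R. R. (2011). *Multi-armed Bandit Allocation Indices*, 2nd ed. Wiley, Chichester.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.) 241–266. North-Holland, Amsterdam.

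KREPS, D. M. (1979). A representation theorem for "preference for flexibility." *Econometrica* **47** 565–577.

OLSZEWSKI, W. and WEBER, R. (2015). A more general Pandora rule? *J. Econom. Theory* **160** 429–437.

ROTHKOPF, M. H. and SMITH, S. A. (1984). There are no undiscovered priority index sequencing rules for minimizing total delay costs. *Oper. Res.* **32** 451–456.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

TSITSIKLIS, J. N. (1986). A lemma on the multiarmed bandit problem. *IEEE Trans. Automat. Control* **31** 576–577.

UZAWA, H. (1968). Time preference, the consumption function, and optimum asset holdings. In *Value, Capital and Growth* (J. N. Wolfe, ed.) 485–504. Edinburgh Univ. Press.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

WHITTLE, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
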